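# ON THE ORDER OF CONVERGENCE OF INFEASIBLE PATH FOLLOWING ALGORITHMS TO THE SHIFTED ANALYTIC CENTER

Claude

*Autonomous unpublished manuscript*

For monotone horizontal linear complementarity problems with a strictly complementary solution, we determine how fast the generic path following algorithm of Bonnans and Potra, with steplengths at most one, can converge to the shifted analytic center of the solution set. The best R-order per Newton step that can be guaranteed is $4^{1/3}=1.587\ldots$. It is attained by taking one centering step after every two long steps. On a linear program with five variables, started from an open set of feasible points, no choice of parameters does better. More generally, we find the exact worst-case trade-off between the order of the gap and the order of the iterates. The iterates of the Mizuno-Todd-Ye algorithm are shown to converge only linearly on a linear program with three variables. A variant outside the generic class reaches the center with R-order two, still using one factorization and two backsolves per iteration.

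*AMS subject classification.* Primary: 90C33; Secondary: 90C51, 65K05.

*Key words.* Linear complementarity problem, infeasible central path, shifted analytic center, predictor-corrector algorithm, optimal order of convergence.

**1. Introduction.** This paper concerns the speed at which interior point iterates can approach the center of the solution set of the horizontal linear complementarity problem

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge 0. \tag{1.1}$$

Here $b\in\mathbb R^n$, and the $n\times n$ matrices $Q,R$ are monotone in the sense that

$$Qu+Rv=0\quad\text{implies}\quad u^Tv\ge0. \tag{1.2}$$

Linear and convex quadratic programs are special cases. When the solution is not unique, the path that an algorithm follows ends at a distinguished solution: the analytic center for a feasible start, and the shifted analytic center in general. The iterates need not end there.

Tapia, Zhang and Ye (1995) gave conditions for the iterates to converge in linear programming. Gonzaga and Tapia (1997a) proved that the iterates of the predictor-corrector algorithm of Mizuno, Todd and Ye (1993) converge to the analytic center, and Bonnans and Gonzaga (1996) extended this to (1.1). Bonnans and Potra (1997) treated a generic infeasible algorithm, GIPFA, with steplengths $\theta_k$ and centering parameters $\gamma_k$. Under their hypotheses the iterates converge, and the limit is the shifted analytic center if $\sum\theta_k\gamma_k=\infty$. Fast reduction of the gap works against this condition: it fails for their quadratically convergent variant of the largest step algorithm of McShane (1994) and Gonzaga (1997). We therefore ask: *what is the highest order with which GIPFA can converge to the center, and how much of the order of the gap must be given up for it?*

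To our knowledge this question has not been considered. The gap of the Mizuno-Todd-Ye algorithm converges quadratically (Ye, Güler, Tapia and Zhang 1993, Mehrotra 1993), which is order $\sqrt2$ per Newton system, but we know of no rate for its iterates. Potra (2001) proved Q-superlinear convergence of the iterates for several methods, including the simplified predictor-corrector method of Gonzaga and Tapia (1997b), but their limit need not be the center. For semidefinite programming, Luo, Sturm and Zhang (1998) hold back the predictor so that the iterates stay in a shrinking neighborhood of the path, an idea that we also use. They take one or more correctors per predictor, so the order they guarantee per Newton system is below $\sqrt2$. Optimal orders within a class of iterations are a classical subject for scalar equations (Kung and Traub 1974).

It turns out that one should take more predictors than correctors. A long step barely moves the large variables, but it improves the small variables divided by the path parameter, and the next centering step profits from this. A block of $j$ long steps and one centering step multiplies the number of correct digits by about $2^j$ in the gap and by about $j+2$ in the centering error. The two factors agree when $j=2$. The resulting orders per step are as follows.

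| Long steps per centering step | 2 | 3 | 4 | 9 |
|---|---|---|---|---|
| Order of the gap | 1.587 | 1.682 | 1.741 | 1.866 |
| Order of the distance to the center | 1.587 | 1.495 | 1.431 | 1.271 |

In §2 we recall GIPFA and define the trade-off curve. In §3 we prove that a simple algorithm attains every point of the curve on all problems with a strictly complementary solution. It retains the $O(\sqrt nL)$ and $O(nL)$ iteration bounds of the largest step algorithm. In §4 we show that no instance of GIPFA lies above the curve, even if its parameters are chosen with knowledge of the solution. This is a worst-case bound, proved on one linear program for starting points that may be arbitrarily close to the central path but do not lie on it. The two results are combined in Theorem 4.4. We also show there that the Mizuno-Todd-Ye iterates may converge only linearly. The bound is a property of the Newton system of GIPFA and does not cover higher order methods. Indeed, in §5 we obtain R-order two by changing one right-hand side.

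**Conventions.** Products, quotients and square roots of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The range of a matrix $A$ is $\mathscr R(A)$. We write $x\approx\tau$ if all the ratios $x_i/\tau$ lie between two positive constants for small $\tau$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the iteration index. The R-order of a sequence $\epsilon_k\to0$ (Ortega and Rheinboldt 1970) is

$$\operatorname{ord}(\epsilon_k)=\liminf_{k\to\infty}\big(\ln(1/\epsilon_k)\big)^{1/k}.$$

The index $k$ always counts matrix factorizations.

**2. The generic algorithm and its two orders.** Given a positive starting point $w^0=(x^0,s^0,\tau_0)$, put $a=(b-Qx^0-Rs^0)/\tau_0$. All triples $w=(x,s,\tau)$ considered below satisfy

$$Qx+Rs=b-\tau a. \tag{2.1}$$

Among the nonnegative triples with (2.1) and $\tau\le\tau_0$, the neighborhoods $\mathscr V_\nu$, $0<\nu<1$, and $\mathscr N_\alpha$ are defined by

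$$\mathscr V_\nu:\ \ \nu\tau e\le xs\le\nu^{-1}\tau e,\qquad\qquad \mathscr N_\alpha:\ \ \|xs/\tau-e\|\le\alpha .$$

Thus $\mathscr N_\alpha\subset\mathscr V_\nu$ if $\nu\le1-\alpha$. We call $\|xs/\tau-e\|$ the proximity of $w$. A step with parameters $\gamma\in[0,1]$ and $\theta\in(0,1]$ solves

$$su+xv=\gamma\tau e-xs,\qquad Qu+Rv=(1-\gamma)\tau a, \tag{2.2}$$

and sets

$$x^+=x+\theta u,\qquad s^+=s+\theta v,\qquad \tau^+=(1-\theta+\theta\gamma)\tau. \tag{2.3}$$

A *GIPFA sequence* is any sequence $\{w^k\}\subset\mathscr V_\nu$ generated by such steps. Along it $(x^k)^Ts^k\approx\tau_k$ and the residual is $\tau_ka$, so we refer to $\operatorname{ord}(\tau_k)$ as the order of the gap.

We write $w(\gamma)$ for the point (2.3) with $\theta=1$. It is affine in $\gamma$, so one factorization and two backsolves give it for all $\gamma$. We use two groups of results of Bonnans and Potra (1997). The first comes from their Lemmas 3.6, 3.8 and 3.9 and Corollaries 3.11 and 3.12, whose estimates hold at every point of $\mathscr N_\alpha$.

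PROPOSITION 2.1. *Let (1.1) be solvable, $0<\alpha\le1/4$ and $w^0\in\mathscr N_\alpha$. There is $\tilde\gamma\in[0.8,1)$ with the following property. For each $w\in\mathscr N_\alpha$ there is $\bar\gamma(w)\in[0,\tilde\gamma]$, a root of an explicit quartic, such that $w(\gamma)\in\mathscr N_\alpha$ for all positive $\gamma\in[\bar\gamma(w),1]$. If $\bar\gamma(w)>0$, the proximity of $w(\bar\gamma(w))$ equals $\alpha$. Moreover, $1/(1-\tilde\gamma)$ is $O(\sqrt n)$ for a feasible start, and $O(n)$ for the large starting points of Corollary 3.12 of that paper.*

The second comes from their Proposition 3.3, Lemma 4.1 and equation (4.8).

PROPOSITION 2.2. *Let (1.1) have a strictly complementary solution. After exchanging $x_i$ and $s_i$ for suitable indices $i$, the solution set is $\{(x,0):Qx=b,\ x\ge0\}$, and the following hold.*

(i) *$x\approx1$ and $s\approx\tau$ in $\mathscr V_\nu$.*

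(ii) *$Qu+Rv=0$ implies $v\in\mathscr R(Q^T)$.*

(iii) *There are $\tilde x,\tilde s$ with $Q\tilde x+R\tilde s=a$, and a unique $x^*>0$ with $Qx^*=b$ and $1/x^*+\tilde s\in\mathscr R(Q^T)$. It does not depend on the choice of $\tilde x,\tilde s$.*

The point $(x^*,0)$ is the *shifted analytic center*, or simply the center. If $a=0$ it is the usual analytic center. We denote by $\Delta_k$ the distance from $(x^k,s^k)$ to the center, and study the pair $\operatorname{ord}(\tau_k)$, $\operatorname{ord}(\Delta_k)$.

To describe the trade-off, let $\Lambda$ be the piecewise linear function on $[0,\infty)$ that interpolates $\Lambda(j)=\ln(j+2)$ at the integers. It is concave and increasing. Put

$$\Phi(f)=(1-f)\,\Lambda\Big(\frac f{1-f}\Big)\ \ (0\le f<1),\qquad \Phi(1)=0,\qquad \Psi(p)=\exp\Phi(\log_2p)\ \ (1\le p\le2). \tag{2.4}$$

The function $\Phi$ is affine between consecutive points $j/(j+1)$, where its values $\ln(j+2)/(j+1)$ decrease to zero. Hence $\Phi$ and $\Psi$ are continuous and strictly decreasing, and

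$$\Psi\big(2^{j/(j+1)}\big)=(j+2)^{1/(j+1)},\qquad \Psi(4^{1/3})=4^{1/3},\qquad \Psi(2)=1 .$$

**3. A path following algorithm with scheduled centering steps.** Let $G(T)=T/(\ln T)^2$, which is increasing for $T\ge8$, and define

$$\kappa(\tau)=\min\big\{\tfrac12,\ \tau\exp G\big(\max\{8,\ln(1/\tau)\}\big)\big\}.$$

For small $\tau$ and $T=\ln(1/\tau)$ we have

$$\tau/\kappa(\tau)=\exp(-G(T)),\qquad \ln\frac1{\kappa(\tau)\tau}=2T-G(T). \tag{3.1}$$

A *centering step* replaces $w$ by $w(1)$. A *long step* replaces $w$ by $w(\gamma)$ with $\gamma=\max\{\bar\gamma(w),\kappa(\tau)\}$. Thus a long step is a largest step, held back slightly from squaring $\tau$.

ALGORITHM 3.1. Data: $0<\alpha\le1/4$, $w^0\in\mathscr N_\alpha$, integers $j_0,j_1,\ldots\ge2$.

$i:=0$
REPEAT
  Take $j_i$ long steps;
  Take one centering step;
  $i:=i+1$.

We call pass $i$ of the loop *block* $i$, and write $k_i$ for the index of its first step. Let $\ell_k$ be the number of long steps among the first $k$ steps. If (1.1) is solvable, Proposition 2.1 shows that the iterates stay in $\mathscr N_\alpha$, so they form a GIPFA sequence. Since $\kappa\le1/2$ and $\ell_k\ge2k/3$,

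$$0<\tau_k\le\tilde\gamma^{\,2k/3}\tau_0. \tag{3.2}$$

The iteration bounds of the largest step algorithm therefore hold up to the factor $3/2$.

**The errors in the large and small variables.** For the rest of this section we assume that a strictly complementary solution exists, and order the variables as in Proposition 2.2. The scaling $(x,s)\mapsto(x/x^*,x^*s)$ preserves (1.2), the steps and the neighborhoods, and changes $\Delta_k$ by a bounded factor. We may thus assume $x^*=e$. Put

$$y=s/\tau,\qquad \xi=x-e,\qquad \eta=y-e,$$

and let $P$ be the orthogonal projection onto $\mathscr R(Q^T)$.

Any triple with (2.1) and $\tau>0$ satisfies $Q(\xi+\tau\tilde x)+\tau R(y+\tilde s)=0$. Hence $y+\tilde s\in\mathscr R(Q^T)$, and also $e+\tilde s\in\mathscr R(Q^T)$. Since $Q\xi=-\tau(Ry+a)$, we obtain

$$\eta\in\mathscr R(Q^T),\qquad \|P\xi\|\le C\tau(1+\|\eta\|). \tag{3.3}$$

LEMMA 3.2. *If $w\in\mathscr N_\alpha$ and $\tau$ is small enough, then $\|\xi\|\le0.35$ and $\|\eta\|\le0.35$.*

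PROOF. By Proposition 2.2(i) and compactness, it suffices to prove the bound $1/3$ at every limit point $(x,y)$ as $\tau\to0$. At such a point $x,y>0$, $\|xy-e\|\le\alpha$, and $\xi^T\eta=0$ by (3.3).

Let $H=\|\xi/\sqrt x\|$ and $m=\min_ix_i$. Taking the scalar product of $xy-e=\xi+x\eta$ with $\xi/x$ gives

$$H^2\le\alpha\|\xi/x\|\le\alpha H/\sqrt m .$$

Consequently $|1-m|/\sqrt m\le H\le\alpha/\sqrt m$, so that $m\ge3/4$ and $H^2\le1/12$. Now $(x_i-1)^2/x_i\le1/12$ gives $x_i\le4/3$, and therefore $\|\xi\|^2\le\frac43H^2\le\frac19$. The argument for $\eta$ is symmetric. □

LEMMA 3.3. *Let $w$ be as in Lemma 3.2. If $y\zeta+x\omega=z$ and $\omega\in\mathscr R(Q^T)$, then*

$$\max\{\|\zeta\|,\|\omega\|\}\le1.7\|z\|+C\|P\zeta\|.$$

PROOF. We have

$$\sqrt{y/x}\,(\zeta-P\zeta)+\sqrt{x/y}\;\omega=(z-yP\zeta)/\sqrt{xy}.$$

The two vectors on the left are orthogonal, so neither is longer than the right-hand side. The components of $x/y$ and $y/x$ are at most $1.35/0.65$, and those of $xy$ are at least $0.75$. Finally, $\sqrt{1.35/(0.65\cdot0.75)}<1.7$. □

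The next lemma is the basis of the analysis. For every $\gamma$, the new error $\eta^+$ is of second order, up to a term $\tau/\gamma$.

LEMMA 3.4. *There is $C\ge1$ such that, for all $w\in\mathscr N_\alpha$ with $\tau$ small enough and all $\gamma\in(0,1]$, the errors of $w(\gamma)$ satisfy*

$$\|\xi^+-(1-\gamma)\xi\|\le2\gamma\|\xi\|\,\|\eta\|+C\tau,\qquad \|\eta^+\|\le2\|\xi\|\,\|\eta\|+C\tau/\gamma. \tag{3.4}$$

*In particular,*

$$\|\xi^+\|\le(1-0.3\gamma)\|\xi\|+C\tau. \tag{3.5}$$

PROOF. Since $s+v=\gamma\tau y^+$, the first equation of (2.2) reads $y(\xi^+-\xi)+\gamma xy^+=\gamma e$. Substitute $xy^+=x\eta^++e+\xi$ and $\xi=\xi y-\xi\eta$. With $\zeta=(\xi^+-(1-\gamma)\xi)/\gamma$ we obtain the identity

$$y\zeta+x\eta^+=\xi\eta .$$

By (3.3), applied to $w$ and $w(\gamma)$, we have $\eta^+\in\mathscr R(Q^T)$ and $\|P\zeta\|\le C\tau\|\eta^+\|+C\tau/\gamma$. Lemma 3.3 then gives

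$$\max\{\|\zeta\|,\|\eta^+\|\}\le1.7\|\xi\|\,\|\eta\|+C\tau\|\eta^+\|+C\tau/\gamma .$$

For small $\tau$ the middle term can be absorbed on the left, which proves (3.4). Inequality (3.5) follows from $2\|\eta\|\le0.7$. □

**The orders of the algorithm.** Write $T_k=\ln(1/\tau_k)$.

LEMMA 3.5. *In Algorithm 3.1, $\xi^k\to0$ and $\eta^k\to0$. For large $k$, every long step has $\gamma_k=\kappa(\tau_k)$, and $T_k\ge c\,2^{\ell_k}$.*

PROOF. By (3.2), $\sum\tau_k<\infty$. By (3.5), $\|\xi^{k+1}\|\le\|\xi^k\|+C\tau_k$ for large $k$, so $\|\xi^k\|$ converges. At the infinitely many centering steps, $\|\xi^{k+1}\|\le0.7\|\xi^k\|+C\tau_k$. Hence the limit is zero.

Since $\tau_k/\gamma_k\le\tau_k/\kappa(\tau_k)\to0$, (3.4) gives $\eta^k\to0$. The proximity of $w^k$ therefore tends to zero. A step with $\gamma_k=\bar\gamma(w^k)$ ends at proximity $\alpha$, so there are only finitely many such steps.

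By (3.1), each later long step multiplies $T_k$ by $2\big(1-\frac12(\ln T_k)^{-2}\big)$. This factor eventually exceeds $3/2$, so $\ln T_k$ grows at least linearly in $\ell_k$. The product of the numbers $1-\frac12(\ln T_k)^{-2}$ over these steps is then positive, which proves the last assertion. □

THEOREM 3.6. *Suppose that (1.1) has a strictly complementary solution.*

(i) *Let $4^{1/3}\le p<2$, $f=\log_2p$ and $t=f/(1-f)$. Run Algorithm 3.1 with $j_i=\lfloor(i+1)t\rfloor-\lfloor it\rfloor$. Then, for all large $k$,*

$$\tau_k\le\exp(-c\,p^k),\qquad \Delta_k\le\exp\big(-c\,\Psi(p)^k/k^2\big).$$

*In particular, $j_i\equiv2$ gives $\Delta_k\le\exp(-c\,4^{k/3}/k^2)$.*

(ii) *If $j_i=i+2$, then $\operatorname{ord}(\tau_k)\ge2$ and $\Delta_k^{1/k}\to0$.*

PROOF. We first consider arbitrary $j_i\ge2$, with $i$ large. With the constant $C$ of Lemma 3.4, put

$$\epsilon_i=\exp(-G(T_{k_i})),\qquad F_i=2\max\{\|\xi^{k_i}\|,\|\eta^{k_i}\|\}+4C\tau_{k_i}.$$

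By Lemma 3.5, $F_i\to0$, so we may assume $F_i\le1/2$. Every step of block $i$ has $\tau_k\le\tau_k/\gamma_k\le\epsilon_i$. Each long step at least halves $\tau$, so (3.5) gives

$$2\|\xi^k\|\le F_i\qquad(k_i\le k<k_{i+1}). \tag{3.6}$$

By (3.4), each of the $j_i+1$ steps of the block satisfies

$$2\|\eta^{k+1}\|\le F_i\cdot2\|\eta^k\|+2C\epsilon_i .$$

At the centering step the same bound holds for $2\|\xi^{k+1}\|$. Iterating, we find

$$F_{i+1}\le F_i^{\,j_i+2}+8C\epsilon_i .$$

The numbers $Z_i=\ln(1/F_i)-1$ tend to infinity and, for large $i$, satisfy

$$Z_{i+1}\ge\min\big\{(j_i+2)Z_i,\ \tfrac12G(T_{k_i})\big\}. \tag{3.7}$$

Let $\Pi_i=\prod_{l<i}(j_l+2)$. Since $2^j\ge j+2$ for $j\ge2$, we have $2^{\ell_{k_i}}\ge\Pi_i$. Lemma 3.5 and the monotonicity of $G$ now give

$$G(T_{k_i})\ge c\,2^{\ell_{k_i}}/k_i^2\ge c\,\Pi_i/k_i^2. \tag{3.8}$$

Also, by (3.6) and $s\approx\tau$, the distance $\Delta_k$ is $O(\exp(-Z_i))$ throughout block $i$.

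In case (i), $t\ge2$ and $j_i\in\{\lfloor t\rfloor,\lceil t\rceil\}$. The ratios $\Pi_{i+1}/\Pi_i$ are bounded, so (3.7) and (3.8) give $Z_i\ge c\,\Pi_i/k_i^2$ by induction, for a small enough $c$. We have $\sum_{l<i}j_l=it+O(1)$, and hence $k_i=i/(1-f)+O(1)$ and $\ell_k=fk+O(1)$. Since $\Lambda$ is affine on $[\lfloor t\rfloor,\lceil t\rceil]$,

$$\ln\Pi_i=i\Lambda(t)+O(1)=k_i\Phi(f)+O(1).$$

Both estimates follow.

In case (ii), $\ell_k/k\to1$, so $\operatorname{ord}(\tau_k)\ge2$ by Lemma 3.5. For large $i$ we have $\Pi_i/k_i^2\ge4^i$, and (3.7) and (3.8) give $Z_i\ge c\,4^i$. As $k_{i+1}=O(i^2)$, we conclude that $\Delta_k^{1/k}\to0$. □

**4. Upper limits on the order of convergence.** A bound for all GIPFA sequences must exclude cancellations caused by a clever choice of parameters. We construct a problem on which both errors are scalars that keep their sign.

**A linear program with five variables.** Consider

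$$\min\ x_5\quad\text{subject to}\quad x_1+x_2+x_3=3,\quad -5x_1+4x_2+x_3=0,\quad x_4+x_5=1,\quad x\ge0. \tag{4.1}$$

The dual slacks are constrained by $s_1+2s_2-3s_3=0$ and $s_5-s_4=1$. These five equations define a problem (1.1). We use feasible starting points, so $a=0$, and we keep the original variables.

Let $I=\{1,2,3\}$ and

$$d=\tfrac79(1,2,-3)^T,\qquad h=\tfrac7{10}(-5,4,1)^T.$$

The vectors $e,d,h\in\mathbb R^3$ are mutually orthogonal, and

$$dh=d+h. \tag{4.2}$$

Every strictly feasible point can be written as

$$x_I=e+\xi d,\qquad s_I=\sigma(e+\eta h),$$

where, in this section, $\xi$, $\eta$ and $\sigma>0$ are scalars. Since $e^Td=0$, the center is $x=(1,1,1,1,0)$, $s=(0,0,0,0,1)$, and it is strictly complementary.

We call $w^0\in\mathscr V_\nu$ *admissible* if it is strictly feasible and

$$\xi_0>0,\qquad\eta_0>0,\qquad\sigma_0\ge\tau_0. \tag{4.3}$$

A point of the central path has $\xi=\eta=0$ and $\sigma=\tau$. Thus every $\mathscr N_\alpha$ with $\alpha>0$ contains a relatively open set of admissible points. It also contains admissible points with $\tau_0=(x^0)^Ts^0/5$.

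Fix $\nu\in(0,1)$ and a GIPFA sequence with an admissible start, and put $\rho_k=\tau_{k+1}/\tau_k$.

LEMMA 4.1. *There is $c>0$ such that $x^k_5\ge c\tau_k$ and $\tau_{k+1}\ge c\tau_k^2$ for all $k$.*

PROOF. In $\mathscr V_\nu$ we have $s_4+x_5=x_4s_4+x_5s_5\le2\tau/\nu$. Also $s_4\ge x_4s_4\ge\nu\tau$ and $x_5\ge\nu\tau/(1+s_4)$. Hence both $s_4$ and $x_5$ lie in $[\tau/K,K\tau]$ for some constant $K$.

Suppose $\tau^+\le\tau/(2K^2)$. Then $x_5$ and $s_4$ both decrease by at least $\tau/(2K)$. Since $v_5=v_4$,

$$\tau^+/\nu\ge x_5^+s_5^+=(1-\theta)x_5s_5+\theta\gamma\tau+\theta^2u_5v_5\ge\tau^2/(4K^2).$$

In the remaining case, $\tau^+\ge\tau^2/(2K^2\tau_0)$. □

LEMMA 4.2. *Conditions (4.3) hold at every iterate. With $m_k=\xi_k\eta_k/(1+\xi_k+\eta_k)$,*

$$m_k\le\xi_{k+1}\le\xi_k,\qquad m_k\le\eta_{k+1}\le\eta_k,\qquad \xi_{k+1}\ge(1-\rho_k)\xi_k. \tag{4.4}$$

PROOF. Assume (4.3) at the current point and put $\gamma'=\gamma\tau/\sigma\le\gamma$. The system (2.2) splits into a system for the indices $I$ and one for $\{4,5\}$. We claim that

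$$u_I=\gamma'(m-\xi)d,\qquad s_I+v_I=\sigma\gamma'(e+mh).$$

These vectors satisfy the linear constraints. By (4.2),

$$(m-\xi)d\,(e+\eta h)+(e+\xi d)(e+mh)=e+\big(m(1+\xi+\eta)-\xi\eta\big)dh=e,$$

so $s_Iu_I+x_I(s_I+v_I)=\gamma\tau e$. The claim follows because (2.2) has a unique solution. Therefore

$$\xi^+=(1-\theta\gamma')\xi+\theta\gamma'm,\qquad \eta^+=\frac{(1-\theta)\eta+\theta\gamma'm}{1-\theta+\theta\gamma'},\qquad \sigma^+=(1-\theta)\sigma+\theta\gamma\tau .$$

Here $\sigma^+\ge\tau^+$, and $\tau^+>0$ by Lemma 4.1. To conclude, note that $0<m\le\min\{\xi,\eta\}$ and $\theta\gamma'\le\theta\gamma\le\tau^+/\tau\le1$. □

THEOREM 4.3. *Every GIPFA sequence for (4.1) with an admissible starting point has the following properties.*

(i) *$\Delta_k\ge\exp(-Ck\,4^{k/3})$ for all $k\ge1$.*

(ii) *If $\Delta_k\to0$, then $p=\operatorname{ord}(\tau_k)\le2$ and $\operatorname{ord}(\Delta_k)\le\min\{p,\Psi(p)\}$.*

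(iii) *If $\tau_k\to0$ Q-superlinearly, then $\Delta_k^{1/k}\to1$. If $\sum\rho_k<\infty$, in particular if $\tau_k\to0$ Q-quadratically, then $\inf_k\Delta_k>0$.*

PROOF. Call step $l$ *fast* if $\rho_l\le1/2$, and *slow* otherwise. Fix $k\ge1$, and let $f_kk$ be the number of fast steps among the first $k$.

Take $c$ in Lemma 4.1 so small that $c\tau_0<1$. The positive quantity $-\ln(c\tau_l)$ at most doubles in any step, and increases by at most $\ln2$ in a slow step. Hence

$$\ln(1/\tau_k)\le Ck\,2^{f_kk}. \tag{4.5}$$

Next put $A=1+\xi_0+\eta_0$ and, for $0\le l\le k$,

$$U_l=\ln(A/\xi_l)+(k-l)\ln2,\qquad V_l=\ln(A/\eta_l).$$

These numbers are positive. By (4.4), $m_l\ge\xi_l\eta_l/A$, and therefore

$$\max\{U_{l+1},V_{l+1}\}\le U_l+V_l\ \ \text{in every step},\qquad U_{l+1}\le U_l\ \ \text{in a fast step}.$$

Suppose that $U,V\le Z$ at some iterate. After $j\ge0$ fast steps, $U\le Z$ and $V\le(j+1)Z$. After one further slow step, both are at most $(j+2)Z$.

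Let $N=(1-f_k)k$ be the number of slow steps, and let $j_i$ be the number of consecutive fast steps immediately before the $i$th of them. The fast steps after the last slow step do not increase $U$. Thus

$$\ln(1/\xi_k)\le U_k\le Ck\prod_{i=1}^N(j_i+2).$$

If $N\ge1$, the concavity and monotonicity of $\Lambda$ give

$$\sum_{i=1}^N\ln(j_i+2)\le N\Lambda(f_kk/N)=k\Phi(f_k).$$

If $N=0$, the sum and $\Phi(f_k)$ both vanish. In either case

$$\ln(1/\xi_k)\le Ck\exp(k\Phi(f_k)). \tag{4.6}$$

Now $\Delta_k\ge\max\{x_1^k-1,\ x_5^k\}\ge c\max\{\xi_k,\tau_k\}$. Since $\min\{2^f,\exp\Phi(f)\}\le4^{1/3}$ on $[0,1]$, (4.5) and (4.6) prove (i).

For (ii), the bound $\Delta_k\ge c\tau_k$ shows that $\tau_k\to0$ and $\operatorname{ord}(\Delta_k)\le p$. By (4.5), $\log_2p\le\liminf f_k\le1$. As $\Phi$ is continuous and decreasing, (4.6) gives $\operatorname{ord}(\Delta_k)\le\Psi(p)$.

Part (iii) follows from $\xi_k>0$, $\xi_{k+1}\ge(1-\rho_k)\xi_k$, and the boundedness of $\Delta_k$. □

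We can now answer the question of the introduction. Fix $0<\alpha\le1/4$ and $0<\nu\le1-\alpha$. Call a pair $p,q\ge1$ *attainable* if, for every problem (1.1) with a strictly complementary solution and every start in $\mathscr N_\alpha$, some GIPFA sequence in $\mathscr V_\nu$ converges to the center with $\operatorname{ord}(\tau_k)\ge p$ and $\operatorname{ord}(\Delta_k)\ge q$.

THEOREM 4.4. *The pair $(p,q)$ is attainable if and only if*

$$p\le2\qquad\text{and}\qquad q\le\Psi\big(\max\{p,4^{1/3}\}\big).$$

*Each attainable pair is attained by Algorithm 3.1 with a schedule $\{j_i\}$ that does not depend on the problem. In particular, the largest attainable order of convergence to the center is $4^{1/3}$.*

PROOF. Sufficiency follows from Theorem 3.6, applied to $\max\{p,4^{1/3}\}$. For necessity, apply Theorem 4.3(i) and (ii) to an admissible start in $\mathscr N_\alpha$, and use that $\Psi$ is decreasing with $\Psi(4^{1/3})=4^{1/3}$. □

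**The Mizuno-Todd-Ye algorithm.** This algorithm starts at a feasible point of $\mathscr N_{1/4}$ with $\tau=x^Ts/n$, an equality that it preserves on linear programs. It alternates two steps. The predictor has $\gamma=0$ and the largest $\theta$ for which the whole segment stays in $\mathscr N_{1/2}$. The corrector has $\theta=\gamma=1$ and returns to $\mathscr N_{1/4}$. Going all the way to the boundary of $\mathscr N_{1/2}$ leaves an error $\eta$ of constant size, and this can make the convergence of the iterates linear.

PROPOSITION 4.5. *Apply the Mizuno-Todd-Ye algorithm to*

$$\min\ x_3\quad\text{subject to}\quad x_1+x_2+x_3=1,\quad x\ge0,$$

*from any starting point as above with $x_1\ne x_2$. Then*

$$\lim_{k\to\infty}\frac{\Delta_{2k+2}}{\Delta_{2k}}=\frac1{2\sqrt6-1}=0.256\ldots$$

PROOF. The center is $x=(\frac12,\frac12,0)$, $s=(0,0,1)$. Write $s=(\lambda,\lambda,1+\lambda)$, $z=x_1+x_2$ and $\delta=x_1-x_2$. Define $t$ by $z\lambda=2\tau(1+t)$, so that $x_3s_3=\tau(1-2t)$. The squared proximity is

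$$6t^2+2(1+t)^2(\delta/z)^2. \tag{4.7}$$

All components of $v$ are equal. Subtracting the first two equations of (2.2) gives $\delta^+=\delta(1-\theta-\theta v_3/\lambda)$.

For a predictor, substitution in (2.2) verifies that

$$u_3=-\frac{x_3z}{z+\lambda},\qquad v_3=-\frac{\lambda(1+\lambda)}{z+\lambda}.$$

Hence

$$\frac{\delta^+}\delta=\frac{z^+}z=1+\frac{\theta x_3}{z+\lambda},\qquad t^+=t-\frac{\theta^2u_3v_3}{2(1-\theta)\tau}.$$

Thus $\delta/z$ is unchanged, while $t^+$ decreases to $-\infty$ as $\theta\to1$. The predictor therefore stops where (4.7) equals $1/4$. Since (4.7) is increasing for $t\ge0$ and was at most $1/16$ initially, we have $-1/(2\sqrt6)\le t^+<0$.

For a corrector, $u_3=-v_3=2\tau t/(z+\lambda)$, and so

$$\frac{\delta^+}\delta=\frac t{1+t}\cdot\frac z{z+\lambda}.$$

The sequence $\tau_{2k}$ converges Q-quadratically to zero (Ye, Güler, Tapia and Zhang 1993, Mehrotra 1993), and $x_3,\lambda=O(\tau)$. A predictor and a corrector together thus multiply $\delta$ by $(1+O(\tau))\,t/(1+t)$, where $t$ is the value after the predictor. It follows that $\delta$ never vanishes and tends to zero. By (4.7), these values of $t$ tend to $-1/(2\sqrt6)$, so $|\delta_{2k+2}/\delta_{2k}|\to1/(2\sqrt6-1)$. Finally, $\Delta_k=|\delta_k|/\sqrt2+O(\tau_k)$ and $\tau_{2k}=o(|\delta_{2k}|)$. □

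**5. A variant with R-order two.** By (3.4), a step of GIPFA that reduces $\tau$ by a factor $\gamma$ performs only the fraction $\gamma$ of the centering of the large variables. We now avoid this coupling without additional factorizations or backsolves. Two familiar devices are used: the second right-hand side depends on the first solution, as in Mehrotra (1992), and the large variables are guessed by comparing $x_i$ with $s_i$, as in Ye (1992). With such a guess one could also leave the path and minimize the barrier on the guessed face. The algorithm below stays in $\mathscr N_\alpha$ and keeps the polynomial bounds.

Given $w\in\mathscr N_\alpha$, compute $w(1)=(x^c,s^c,\tau)$. With the same matrix, solve

$$su'+xv'=-z,\qquad Qu'+Rv'=\tau a,\qquad\text{where}\quad z_i=\begin{cases}x_is_i^c&\text{if }x_i\ge s_i,\\ x_i^cs_i&\text{otherwise.}\end{cases} \tag{5.1}$$

With $\gamma=\kappa(\tau)$, the trial point

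$$\hat w=\big(x^c+(1-\gamma)u',\ s^c+(1-\gamma)v',\ \gamma\tau\big) \tag{5.2}$$

satisfies (2.1).

ALGORITHM 5.1. Data: $0<\alpha\le1/4$, $w^0\in\mathscr N_\alpha$.

$w:=w^0$
REPEAT
  Compute $w(1)$ and $\hat w$;
  If $\hat w\in\mathscr N_\alpha$, set $w:=\hat w$;
  *Safeguard.* Otherwise set $w:=w(1)$, and then take one long step.

The long step in the safeguard counts as a separate iteration. Each iteration therefore costs one factorization and two backsolves.

THEOREM 5.2. *If (1.1) is solvable, Algorithm 5.1 satisfies $\tau_k\le\tilde\gamma^{\lfloor k/2\rfloor}\tau_0$. If (1.1) has a strictly complementary solution, then the safeguard is used only finitely often and, for all large $k$,*

$$\tau_k\le\exp(-c\,2^k),\qquad \Delta_k\le\exp(-c\,2^k/k^2).$$

PROOF. Of any two consecutive iterations, at least one is a long step or an accepted trial step. Either multiplies $\tau$ by at most $\tilde\gamma$, which proves the first assertion.

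For the second we use the notation of §3. By Proposition 2.2(i), for small $\tau$ the comparison in (5.1), made in the original variables, selects the large variables correctly. In the reordered and scaled variables we then have $z=xs^c$. With $\omega=(s^c+v')/\tau$, equations (5.1) and (5.2) become

$$yu'+x\omega=0,\qquad Qu'=\tau(a+Ry^c-R\omega),$$

$$\hat\xi=\xi^c+(1-\gamma)u',\qquad \hat\eta=\eta^c+\frac{1-\gamma}\gamma\,\omega .$$

By (3.3), $\hat\eta$ and $\eta^c$ belong to $\mathscr R(Q^T)$, and hence so does $\omega$. Since $y^c$ is bounded, $\|Pu'\|\le C\tau(1+\|\omega\|)$. Lemma 3.3 now gives $u',\omega=O(\tau)$. Combining this with (3.4) for the centering step, we obtain

$$\|\hat\xi\|\le2\|\xi\|\,\|\eta\|+C\tau,\qquad \|\hat\eta\|\le2\|\xi\|\,\|\eta\|+C\tau/\kappa(\tau). \tag{5.3}$$

Thus, for large $k$, accepted trial steps and centering steps satisfy $\|\xi^{k+1}\|\le0.7\|\xi^k\|+C\tau_k$, while long steps satisfy $\|\xi^{k+1}\|\le\|\xi^k\|+C\tau_k$. As in Lemma 3.5, $\xi^k\to0$. By (5.3), $\hat\xi$ and $\hat\eta$ tend to zero, so the trial point is eventually always accepted, and $\eta^k\to0$.

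From then on $T_{k+1}=2T_k-G(T_k)$. The proof of Lemma 3.5 gives $T_k\ge c\,2^k$, and hence $G(T_k)\ge c\,2^k/k^2$. Put $F_k=2\max\{\|\xi^k\|,\|\eta^k\|\}+\tau_k$. By (5.3) and (3.1),

$$F_{k+1}\le F_k^2+C\exp(-G(T_k)).$$

For large $k$, the numbers $Z_k=\ln(1/F_k)-1$ are therefore positive and satisfy $Z_{k+1}\ge\min\{2Z_k,\frac12G(T_k)\}$. By induction $Z_k\ge c\,2^k/k^2$, and the theorem follows from $\Delta_k=O(F_k)$. □
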